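\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cX}{{\cal X}}

\title{Restarted strategies in coin-tossing games and a short proof of
the growth rate of the universal Bayesian Skeptic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Takeuchi, Kumon and Takemura
  (2008) that a countable mixture of block and Markovian strategies
  has, against any stationary ergodic binary sequence, an almost sure
  growth rate of one minus the entropy. Summing a capital process over
  all ways of restarting it makes its logarithm superadditive. Both
  halves of the theorem then follow from one elementary lemma, which we
  prove in full. We use neither the Shannon--McMillan--Breiman theorem
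  nor martingale convergence. We also derive directly the growth rates
  found by the same authors for asset trading games.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a
gambler called Skeptic bets on moves chosen by a player called Reality,
and the growth of his capital measures how far her moves are from
random. In financial games the two are called Investor and Market.
For the coin-tossing game, Takeuchi, Kumon and Takemura \cite{tkt}
mixed Bayesian strategies for block and Markovian patterns of all
lengths into a single strategy $\cP^*$. Their main result
\cite[Proposition 3.1]{tkt} concerns its capital $\cK^*$ at even odds.
If Reality's moves $X_1,X_2,\dots$ are stationary and ergodic with
entropy rate $H(\cX)$, then
\begin{equation}
\label{eq:main}
\frac1n \log_2 \cK^*(X_1\dots X_n) \to 1-H(\cX) \qquad \text{a.s.}
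\end{equation}
In this paper we prove (\ref{eq:main}) from the definitions and
Jensen's inequality.

The argument in \cite{tkt} evaluates each component of the mixture by
Stirling's formula, compares components of different orders, and refers
to \cite[Chapter 13]{ct} for the conclusion. Results of this kind go
back to Ryabko \cite{ryabko84}, \cite{ryabko88} in source coding, and
Algoet \cite{algoet} treated them in terms of gambling. The delicate
half is the upper bound, since an infinite mixture can grow faster than
the supremum of the rates of its components. The usual proof (see
\cite[Theorem 2]{ryabko07} and \cite[Theorem 1]{debowski}) compares the
mixture with the true distribution by Barron's Borel--Cantelli argument
\cite{barron}, and then relies on the Shannon--McMillan--Breiman (SMB)
theorem. The shortest complete route known to us is the sandwich
argument of Algoet and Cover \cite{ac1}, \cite{ac2}. It needs
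Birkhoff's theorem, a two-sided extension of the process, a
Borel--Cantelli comparison with a gambler who knows the infinite past,
and the martingale convergence theorem.

We keep only one of these ingredients, namely the cutting argument
behind the short proofs of the ergodic theorems by Katznelson and Weiss
\cite{kw} and Steele \cite{steele}. It applies to superadditive
functions as easily as to additive ones. The other ingredients are
replaced by one formula, (\ref{eq:R}) below, which restarts the strategy
at the visits of a random walk and thereby makes the log capital
superadditive. Only finite words enter the estimates.

Several earlier ideas are close to ours. Ornstein and Weiss \cite{ow}
proved the SMB theorem without martingales, by covering a path with
words of large probability and counting the coverings; see also Hochman
\cite{hochman} and Tal \cite{tal}. Formula (\ref{eq:R}) does the work of
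that count, with no truncation of word lengths and no binomial
estimates. Derriennic \cite{derriennic} obtained the SMB theorem by
extending Kingman's theorem \cite{kingman} to almost subadditive
sequences; we instead modify the sequence, so that no error term
arises. Mixtures over restarting times were used by Willems
\cite{willems} to code piecewise independent sources. Our formula also
imitates prefix Kolmogorov complexity, which is subadditive up to a
constant \cite{lv}. What we contribute is the use of such a mixture to
prove the almost sure upper bound.

Section \ref{sec:prelim} describes the strategies and proves the lemma
on superadditive functions. Section \ref{sec:growth} proves
(\ref{eq:main}). Section \ref{sec:asset}, which is independent of
Section \ref{sec:growth}, treats the two propositions of \cite{tkt} on
asset trading. Section \ref{sec:disc} comments on the method, and the
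Appendix recovers the SMB theorem as a consequence.

\section{Preliminaries on Bayesian strategies and superadditive functions}
\label{sec:prelim}

This section fixes the notation and supplies the only fact about
stationary sequences that we need. A word is a finite nonempty string
of zeros and ones, $|w|$ is the length of $w$, and
$x_i^j=x_i\dots x_j$. We write $\log$ for the base two logarithm. The
game with parameter $0<\rho<1$ is the following.

\medskip\noindent
\textsc{Coin-Tossing Game}\\
\textbf{Protocol:}\\
\hspace*{1em}$\cK_0:=1$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{2.5em}Skeptic chooses a stake $M_n\in\mathbb{R}$.\\
\hspace*{2.5em}Reality chooses $x_n\in\{0,1\}$.\\
\hspace*{2.5em}$\cK_n:=\cK_{n-1}+M_n(x_n-\rho)$.\\
\hspace*{1em}END FOR

\medskip
For a given strategy, $\cK(w)$ denotes the capital after the moves $w$.
The strategy is {\em prudent} if $\cK(w)\ge0$ for all $w$. When
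$\rho=1/2$ we have $\cK(w0)+\cK(w1)=2\cK(w)$, and hence
\begin{equation}
\label{eq:fair}
\sum_{|w|=n}\cK(w)=2^n .
\end{equation}

A distribution $Q$ of the moves, positive on all words, defines the
Bayesian strategy
$M_n=\cK_{n-1}\big(Q(1\mid x_1^{n-1})-\rho\big)/\big(\rho(1-\rho)\big)$.
By induction its capital is
\begin{equation}
\label{eq:ratio}
\cK(w)=Q(w)/Q_\rho(w),
\end{equation}
where $Q_\rho$ is the distribution of Bernoulli trials with success
probability $\rho$. The {\em Markovian strategy} $\cP^{M,k}$ does not bet
in the first $k$ rounds, and afterwards uses
\begin{equation}
\label{eq:markov}
Q(x_1^n)=Q_\rho(x_1^k)\int\prod_{i=k+1}^n
\theta(x_i\mid x_{i-k}^{i-1})\,\pi(d\theta).
\end{equation}
Here the transition probabilities $\theta(1\mid v)=1-\theta(0\mid v)$,
$v\in\{0,1\}^k$, are independent beta variables under $\pi$. The
{\em block strategy} $\cP^{B,k}$ treats successive blocks of $k$ moves
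as independent draws from a distribution on $\{0,1\}^k$ with a Dirichlet
prior. One may shift the blocks by first abstaining for fewer than $k$
rounds, or average over these shifts; our proofs cover all these
versions. The universal strategy of \cite{tkt} is the prudent strategy
\[
\cP^*=\sum_{k=1}^\infty c_{Bk}\cP^{B,k}+\sum_{k=1}^\infty c_{Mk}\cP^{M,k},
\]
where each sequence of weights is positive and sums to $1/2$.

Now let $X_1,X_2,\dots$ be a stationary ergodic sequence of 0-1 random
variables with law $P$, and write $P(w)$ for the probability that it
begins with $w$. Put
\[
H_n=-E\log P(X_1^n),\qquad H(\cX)=\lim_{n\to\infty}H_n/n .
\]
Let $\sigma$ be the shift on paths. An event $A$ with
$\sigma^{-1}A\subset A$ has probability 0 or 1, because it has the same
probability as the invariant event $\bigcap_j\sigma^{-j}A$.

The next lemma is a special case of one half of Kingman's theorem. Its
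proof is the cutting argument of \cite{kw} and \cite{steele}, arranged
as a maximal inequality of the kind found in \cite{ak}.

\begin{lemma}
\label{lem:super}
Let $f$ map words to $[0,\infty]$, with $f(uv)\ge f(u)+f(v)$ for all
words $u,v$. Then
\[
\limsup_{n\to\infty}\frac{f(X_1^n)}{n}\le
\liminf_{n\to\infty}\frac{Ef(X_1^n)}{n}\qquad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Fix $\gamma>0$ and call a word $u$ good if $f(u)\ge\gamma|u|$. Read
$x_1^n$ from the left, cutting off a good prefix of the remaining word
if there is one, and a single letter otherwise. Every position $i$ such
that $x_i^n$ has a good prefix lies in a good piece. Thus $f(x_1^n)$ is
at least $\gamma$ times the number of such positions, and by
stationarity
\begin{equation}
\label{eq:maximal}
Ef(X_1^n)\ge\gamma\sum_{m=1}^n P(X_1^m\text{ has a good prefix}).
\end{equation}
Let $A=\{\limsup_n f(x_1^n)/n>\gamma\}$. Since $f(x_1^n)\ge f(x_2^n)$,
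we have $\sigma^{-1}A\subset A$, so $P(A)$ is 0 or 1. If it is 1, the
probabilities in (\ref{eq:maximal}) tend to 1, and
$\liminf_n Ef(X_1^n)/n\ge\gamma$. Hence $P(A)=0$ for every rational
$\gamma$ above this lower limit.
\end{proof}

\section{Growth rates against stationary ergodic moves}
\label{sec:growth}

In this section $\rho=1/2$. We apply Lemma \ref{lem:super} twice, first
to the gain of a restarted strategy and then to the loss of a Markovian
forecast.

\subsection{Restarted strategies}

Let $\cK$ be the capital of any prudent strategy. To bound its growth
rate from above we may replace $\cK$ by $(1+\cK)/2$, which amounts to
keeping half of the initial capital in cash. So assume $\cK\ge1/2$. Let
$g(m)=1/(m(m+1))$, a probability distribution on $m=1,2,\dots$, and
define
\begin{equation}
\label{eq:R}
R(w)=\sum_{w=u_1\cdots u_\ell}\ \prod_{i=1}^\ell g(|u_i|)\,\cK(u_i).
\end{equation}
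The sum runs over all ways of cutting $w$ into any number $\ell\ge1$ of
words. The product of the $\cK(u_i)$ is what Skeptic earns by starting
his strategy afresh at each cut.

Keeping only the term with no cut, or only the terms with a cut between
$u$ and $v$, we get respectively
\begin{equation}
\label{eq:R-super}
R(w)\ge g(|w|)\,\cK(w),\qquad R(uv)\ge R(u)R(v).
\end{equation}
Summing over the words $u_i$ of prescribed lengths $m_i$ by
(\ref{eq:fair}), we also get
\begin{equation}
\label{eq:R-sum}
\sum_{|w|=n}R(w)=2^n\sum_{\ell\ge1}\ \sum_{m_1+\dots+m_\ell=n}
g(m_1)\cdots g(m_\ell)\le 2^n,
\end{equation}
since the double sum is the probability that a random walk from 0 with
step distribution $g$ visits $n$. By Jensen's inequality and
(\ref{eq:R-sum}),
\[
E\log R(X_1^n)+H_n=E\log\frac{R(X_1^n)}{P(X_1^n)}
\le\log\sum_{|w|=n}R(w)\le n .
\]

The function $f(w)=\log R(w)+2|w|$ is superadditive by
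(\ref{eq:R-super}). It is nonnegative on single letters, where
$R=\cK/2\ge1/4$, and therefore on all words. Lemma \ref{lem:super} now
gives $\limsup_n n^{-1}\log R(X_1^n)\le1-H(\cX)$ almost surely. Since
$\cK(X_1^n)\le n(n+1)R(X_1^n)$ by (\ref{eq:R-super}), we have proved the
upper bound.

\begin{proposition}
\label{prop:upper}
The capital of every prudent strategy satisfies
\[
\limsup_{n\to\infty}\frac1n\log\cK(X_1^n)\le1-H(\cX)\qquad\text{a.s.}
\]
\end{proposition}

\subsection{Markovian strategies and the universal mixture}

Fix $k\ge1$. For $v\in\{0,1\}^k$ let $p(j\mid v)=P(vj)/P(v)$, with
$p(j\mid v)=1/2$ if $P(v)=0$. Consider
\[
f(x_1^n)=\sum_{i=k+1}^n-\log p(x_i\mid x_{i-k}^{i-1}).
\]
This sum has one nonnegative term for each window of length $k+1$.
Joining two words only adds windows, so $f$ is superadditive. For
$n\ge k$ stationarity gives $Ef(X_1^n)=(n-k)(H_{k+1}-H_k)$.

Let $0<\lambda<1$, and let $U$ be the set of $\theta$ such that
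$\theta(j\mid v)\ge\lambda p(j\mid v)$ for all $j$ and $v$. It is a cube
of side $1-\lambda$ in $[0,1]^{2^k}$, so $\pi(U)>0$. (Blum and Kalai
\cite{bk} use the same device for universal portfolios.) Keep only the
account of $\cP^{M,k}$ in the mixture and restrict the integral
(\ref{eq:markov}) to $U$. This yields
\[
\log\cK^*(x_1^n)\ge\log\big(c_{Mk}\,\pi(U)\big)+(n-k)\log(2\lambda)-f(x_1^n).
\]
We apply Lemma \ref{lem:super} to $f$ and then let $\lambda\uparrow1$.
Almost surely, for every $k$,
\[
\liminf_{n\to\infty}\frac1n\log\cK^*(X_1^n)\ge1-(H_{k+1}-H_k).
\]
The averages of the numbers $H_{k+1}-H_k$ converge to $H(\cX)$, so their
infimum is at most $H(\cX)$. Together with Proposition \ref{prop:upper}
this proves the theorem of \cite{tkt}.

\begin{proposition}
\label{prop:main}
For every stationary ergodic sequence $X_1,X_2,\dots$ of 0-1 random
variables, and every choice of the weights and of the beta and Dirichlet
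priors in $\cP^*$,
\[
\lim_{n\to\infty}\frac1n\log\cK^*(X_1^n)=1-H(\cX)\qquad\text{a.s.}
\]
\end{proposition}

\section{Growth rates in asset trading games}
\label{sec:asset}

We turn to Propositions 4.1 and 4.2 of \cite{tkt}, which concern a single
price path. We keep the observation of \cite{tkt} that dyadic grids are
nested, and read both rates off the limiting frequencies of pairs.
Stirling's formula and the general comparison between block and
Markovian strategies are not needed.

\subsection{Preliminaries on embedded games and Dirichlet integrals}

Market chooses a positive continuous price $S(t)$, $0\le t\le T$. Given
$k$, put $\eta=2^{-k}$ and $t_0=0$. Let $t_i$ be the first time after
$t_{i-1}$ at which $\ln S$ has moved by $\pm\eta$, and let $x_i$ be 1 for
an upward and 0 for a downward move. Then
\[
S(t_i)-S(t_{i-1})=S(t_{i-1})(e^\eta-e^{-\eta})(x_i-\rho_k),
\qquad \rho_k=\frac1{1+e^\eta}.
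\]
So an Investor who trades at these times plays the coin-tossing game
with parameter $\rho_k$. Let $n=n_k$ be the number of rounds completed
by time $T$.

Let $q^{ij}$ be the number of occurrences of the pair $ij$ in $x_1^n$.
Let $m^{ij}$ and $\tilde m^{ij}$ count those which start at odd and at
even positions, respectively. We assume that for some exponent
$0<H\le1$, as $k\to\infty$,
\begin{equation}
\label{eq:regular}
\frac{n_{k+1}}{n_k}\to2^{1/H},\qquad
2m^{ij}=q^{ij}+o(n),\qquad 2\tilde m^{ij}=q^{ij}+o(n)
\qquad(i,j=0,1).
\end{equation}
This follows from the assumption in \cite{tkt}, where $2m^{ij}/q^{ij}$
and $2\tilde m^{ij}/q^{ij}$ are required to tend to 1. It does not matter
whether the game starts at $t_0$ or at $t_1$, since dropping the first
move only exchanges $m$ and $\tilde m$, up to bounded errors.

For a fixed Dirichlet distribution $\pi$, a vector $m$ of counts and a
nonnegative vector $\mu$ with sum $|\mu|$, write
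\[
B(m)=\int\prod_j\theta_j^{m_j}\,\pi(d\theta),\qquad
\varphi(\mu)=\sum_j\mu_j\log\mu_j-|\mu|\log|\mu|,
\]
where $0\log0=0$. The function $\varphi$ is continuous. By Jensen's
inequality it is the supremum of $\sum_j\mu_j\log\theta_j$ over positive
probability vectors $\theta$. The following is the crudest form of
Laplace's method.

\begin{lemma}
\label{lem:laplace}
If $n\to\infty$ and $m/n\to\mu$, then $n^{-1}\log B(m)\to\varphi(\mu)$.
\end{lemma}

\begin{proof}
Bounding the integrand gives $n^{-1}\log B(m)\le\varphi(m/n)$. Given
$\varepsilon>0$, choose a closed ball $U$ in the interior of the simplex
on which $\sum_j\mu_j\log\theta_j\ge\varphi(\mu)-\varepsilon$. Then
$\pi(U)>0$ and each $\log\theta_j$ is bounded on $U$. Integration over
$U$ gives $n^{-1}\log B(m)\ge\varphi(\mu)-\varepsilon-o(1)$.
\end{proof}

\subsection{Frequencies of pairs and the two growth rates}

Put $\alpha=2^{1-1/H}$ and
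\[
D=D(\alpha\|1/2)=1+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).
\]
After an even number of rounds, $\ln S-\ln S(0)$ is at a point of the
coarser grid $2\eta\mathbb{Z}$. A following pair 11 or 00 ends at the
first arrival at a neighboring point of that grid. A pair 10 or 01
returns to the same point without reaching a neighbor, and an unfinished
pair reaches no neighbor either. Hence $m^{11}+m^{00}=n_{k-1}$, and
(\ref{eq:regular}) gives $(q^{11}+q^{00})/n\to\alpha$. The four counts
$q^{ij}$ sum to $n-1$, and the pairs 10 and 01 occur alternately.
Therefore
\begin{equation}
\label{eq:turns}
q^{10}/n,\ q^{01}/n\to(1-\alpha)/2 .
\end{equation}
Up to a bounded error, $q^{11}-q^{00}$ is the number of ones minus the
number of zeros, which is $2^k\ln(S(t_n)/S(0))=O(2^k)$. If $H<1$ this is
$o(n)$ by (\ref{eq:regular}), and so
\begin{equation}
\label{eq:runs}
q^{11}/n,\ q^{00}/n\to\alpha/2 .
\end{equation}

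Since $\rho_k\to1/2$, (\ref{eq:ratio}) reads
$\log\cK(x_1^n)=n+\log Q(x_1^n)+o(n)$. For the first-order Markovian
strategy,
\[
Q(x_1^n)=Q_{\rho_k}(x_1)\,B(q^{11},q^{10})\,B(q^{01},q^{00}).
\]
If $H<1$, Lemma \ref{lem:laplace} with (\ref{eq:turns}) and
(\ref{eq:runs}) gives the rate
$1+2\varphi\big(\frac\alpha2,\frac{1-\alpha}2\big)=D$. If $H=1$, then
$\alpha=1$, and along any subsequence on which $q^{11}/n$ has a limit
$s$ the rate is $1+\varphi(s,0)+\varphi(0,1-s)=1=D$. This establishes
the first of the two results.

\begin{proposition}
Under (\ref{eq:regular}), the final capital $\cK^M_{n_k}$ of the
first-order Markovian strategy satisfies
\[
\lim_{k\to\infty}\frac1{n_k}\log\cK^M_{n_k}=D\big(2^{1-1/H}\,\big\|\,1/2\big).
\]
\end{proposition}

For blocks of length two, $Q(x_1^n)$ is $B(m)$, or
$Q_{\rho_k}(x_1)B(\tilde m)$ for the shifted blocks. If the last block is
unfinished, it is the sum of two such terms, each with one count raised
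by 1. For $H<1$ all these count vectors, divided by $n$, have the same
limit by (\ref{eq:regular})--(\ref{eq:runs}). Lemma \ref{lem:laplace}
gives the rate
\[
1+\varphi\Big(\frac\alpha4,\frac{1-\alpha}4,\frac{1-\alpha}4,\frac\alpha4\Big)
=\frac D2
\]
for either shift, and hence for their average.

\begin{proposition}
Under (\ref{eq:regular}) with $H<1$, the final capital $\cK^B_{n_k}$ of
the block strategy of length two satisfies
\[
\lim_{k\to\infty}\frac1{n_k}\log\cK^B_{n_k}
=\frac12D\big(2^{1-1/H}\,\big\|\,1/2\big).
\]
\end{proposition}

The condition $H<1$ is also used in the derivation in \cite{tkt},
although the statements there do not repeat it. It cannot be dropped
from the last proposition. The path $S(t)=e^t$ satisfies
(\ref{eq:regular}) with $H=1$, and on it the block strategy has rate 1
rather than $1/2$.

\section{Discussions}
\label{sec:disc}

We have obtained both bounds in (\ref{eq:main}) from Lemma
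\ref{lem:super}. The proof shows how little the theorem depends on the
form of $\cP^*$. The block strategies enter only through their prudence,
so no homogeneity with respect to shifts is involved. The beta priors
enter only through the inequality $\pi(U)>0$, so any priors with full
support would serve. On the other hand, our estimates have errors
$o(n)$. They do not recover the $O(\log n)$ terms for the individual
strategies in \cite{tkt}, which matter in games of moderate length.

Restarting is cheap because $g$ decays slowly. The chance that the first
restart comes exactly at round $n$ is only polynomially small, so $R$
retains the growth rate of $\cK$. Any distribution with $\log g(n)=o(n)$
would have the same effect.

In Section \ref{sec:asset} the conditions (\ref{eq:regular}) remain
assumptions on the path, as they are in \cite{tkt}. We have not
addressed the question raised there of verifying them for fractional
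Brownian motion.

\appendix
\section{The Shannon--McMillan--Breiman theorem as a consequence}

The theorem on which the usual proof of (\ref{eq:main}) rests can now be
deduced from our results. With $\rho=1/2$, the function
$\cK(w)=2^{|w|}P(w)$ is the capital of the prudent strategy which stakes
$\cK(w1)-\cK(w0)$ after $w$. Proposition \ref{prop:upper} therefore gives
$\liminf_n-n^{-1}\log P(X_1^n)\ge H(\cX)$ almost surely.

For the other inequality we use Barron's argument \cite{barron}. By
(\ref{eq:fair}), the words of length $n$ with
$P(w)\le n^{-2}2^{-n}\cK^*(w)$ have total probability at most $n^{-2}$.
By the Borel--Cantelli lemma, almost surely
\[
-\log P(X_1^n)\le n-\log\cK^*(X_1^n)+2\log n
\]
for all large $n$. Proposition \ref{prop:main} completes the proof of the
following.

\begin{proposition}
For a stationary ergodic sequence of 0-1 random variables,
$-n^{-1}\log P(X_1^n)\to H(\cX)$ almost surely.
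\end{proposition}

\end{document}
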